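\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\xs}{x^\star}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semidefinite Programming without a Spectral Gap:\\ Exact Recovery in Geometric Hidden Community Models}
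\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Geometric Hidden Community Model, the points of a Poisson process on a $d$-dimensional torus carry hidden labels, and a label-dependent observation is made on each pair within a visibility radius. At logarithmic degree this model has neither a low-rank signal nor a spectral gap, and it has been suggested that semidefinite programming may fail on it. We prove that semidefinite programming reaches the information-theoretic threshold. Let $d\ge2$, fix the number of communities, and suppose that the observations have bounded log-likelihood ratios or are Gaussian with a common variance. Above the Chernoff--Hellinger threshold, the degree-four sum-of-squares relaxation of maximum likelihood then returns the true partition with high probability. No distinctness assumption is needed. When there is one distribution within communities and another across them, the Frieze--Jerrum program suffices. This gives the sharp threshold for the symmetric assortative Geometric Stochastic Block Model under a monotone adversary, for any fixed number of communities and in every dimension. Our guarantee extends to all larger radii with correspondingly weaker observations, up to the general Stochastic Block Model with positive rates. The proof shows that every feasible point of either relaxation is a nonnegative combination of single-vertex relabelings, plus a remainder that is locally small in nuclear norm.
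\end{abstract}

\section{Introduction}
Semidefinite programs (SDPs) are a standard tool for recovering hidden labels from pairwise data. They reach the exact recovery threshold in the planted partition case of the Stochastic Block Model (SBM) and in $\mathbb{Z}_2$ synchronization \cite{HWX,Bandeira,ABKK,PW}. When they succeed, they also certify that their output maximizes the likelihood, and they often tolerate monotone changes to the data \cite{FK}.

These sharp guarantees all use a global structure. The signal has low rank, and its spectral gap dominates the noise. Spatial networks, where only nearby vertices interact, have no such structure. We ask whether convex relaxation can still be statistically optimal there.

\subsection{Convex Relaxations of the GSBM}
The \emph{Geometric Stochastic Block Model} (GSBM) of Sankararaman and Baccelli \cite{SB,ABS} places $\Theta(n)$ vertices on a torus of volume $n$. In the logarithmic-degree regime, edges can appear only between vertices within distance $(\log n)^{1/d}$. Gaudio, Niu, and Wei \cite{GNW} found its exact recovery threshold. Gaudio, Guan, Niu, and Wei \cite{GGNW} then introduced the \emph{Geometric Hidden Community Model} (GHCM), which has $k$ communities and general observation distributions. Under a distinctness assumption, they identified its threshold with that of the \emph{genie} estimator, which labels one vertex knowing all the others. Their algorithm labels a seed, propagates labels through space, and refines them.

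They also point out that the model is not of low rank, and suggest that SDPs may therefore fail. Indeed, the normalized spectral gap of the graph of visible pairs is $O((\log n/n)^{2/d})$. The SDP guarantee for general graphs of Abbe, Bandeira, Bracher, and Singer \cite{ABBS} asks for degrees of order $\log n$ divided by the square of that gap.

We show that no gap is needed. Suppose that there is one observation distribution within communities and another across them, and that the two are Gaussian with a common variance or have a bounded log-likelihood ratio. For $d\geq2$ and every fixed $k$, the Frieze--Jerrum SDP \cite{FJ} is exact down to the information-theoretic threshold. The same holds for $d=1$ when the communities are equally likely. The program needs no seed and no refinement, and it uses the locations only to know which pairs are visible.

This determines the threshold of the symmetric assortative GSBM under a monotone adversary for every fixed $k$. The robustness result of \cite{GGNW} is limited to $k=2$, since with more communities the adversary can destroy distinctness.

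\subsection{General Observation Distributions and Larger Radii}
In a general GHCM, the likelihood of a pair depends on more than whether its two labels agree. We use the degree-four sum-of-squares relaxation, whose degree does not grow with $k$. For $d\ge2$, with bounded log-likelihood ratios or equal-variance Gaussian observations, we prove that it is exact above the Chernoff--Hellinger (CH) threshold, whichever of the distributions coincide. Under these assumptions the maximum likelihood labeling can thus be computed and certified in polynomial time everywhere above the threshold.

The proof allows any larger visibility radius, provided that the divergences between distinct observation distributions shrink in proportion to the number of visible vertices (Assumption \ref{ass}). When all pairs are visible, it shows that the same program reaches the threshold of Abbe and Sandon \cite{AS} in the general SBM with positive rates. By contrast, Perry and Wein \cite{PW} showed that no SDP that is robust to monotone changes can reach that threshold in general.

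\subsection{Further Related Work}
\paragraph*{Community recovery in geometric graphs}
Gaudio and Guan \cite{GG} removed the distinctness assumption for two communities. Distance-dependent observations are treated in \cite{AKL,GJ1,GJ2}. The closest achievability result to ours is due to Hoeneveld, Otto, and Sala \cite{HOS}, from whom we take the notion of a witness community and the one-dimensional condition \eqref{eq:d1}. For distance-independent distributions with bounded log-likelihood ratios and $d\ge2$, they reach the CH threshold provided that no within-community distribution equals a cross-community one. This covers the symmetric GSBM without an adversary. All of these works use propagation followed by refinement.

\paragraph*{Analysis of convex relaxations}
The sharp results of \cite{HWX,Bandeira,ABKK,PW} construct dual certificates. Our argument is primal. Separating a first-order term from a remainder controlled in nuclear norm is familiar from the primal analyses of Chen and Xu \cite{CX} and Fei and Chen \cite{FC}. There the separation is made along a global low-rank subspace, while here it must be made relative to reference vertices that change with location. We also use the low-degree proof of the pigeonhole principle \cite{GHP}, the occupied blocks of \cite{GNW}, and the device of two empty half-balls from the theory of random geometric graphs \cite{Penrose}.

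\subsection{Notation and Organization}
We write $[k]=\{1,\dots,k\}$ and $\ell=\log n$. The unit ball of $\mathbb{R}^d$ has volume $\nu_d$, and $J$ is the all-ones matrix. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants $\lambda,d,k,\pi,K,\varepsilon$ introduced below.

\paragraph*{Organization}
Section \ref{sec:results} states the model, the programs, and the results. Section \ref{sec:alg} gives the algorithm and a quantitative form of the main theorem. Section \ref{sec:outline} outlines the proof, and Section \ref{sec:disc} lists open problems. Complete proofs are in Appendices \ref{app:notation}--\ref{app:monotone}.

\section{Models and Main Results}\label{sec:results}
\subsection{Geometric Hidden Community Model}
We use the model of \cite{GGNW}, with the visibility radius as an additional parameter.

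\begin{definition}[GHCM]
Fix $\lambda>0$, integers $d\ge1$ and $k\ge2$, and a probability vector $\pi\in(0,1)^k$. Consider the cubical $d$-dimensional torus of volume $n$, and let $r=r_n$ be at most its diameter. For $i,j\in[k]$, let $p_{ij}=p_{ji}$ be probability densities with respect to a common measure. They may depend on $n$, but which of them coincide does not.
\begin{enumerate}
\item The vertex set $V$ is a Poisson process of intensity $\lambda$ on the torus.
\item The labels $\xs(u)\in[k]$ are drawn independently from $\pi$.
\item Let $E$ be the set of unordered pairs of distinct vertices at distance at most $r$, called \emph{visible} pairs. Independently for each $uv\in E$, an observation $Y_{uv}$ is drawn from $p^\star_{uv}:=p_{\xs(u)\xs(v)}$.
\end{enumerate}
\end{definition}

Let $m$ be $\lambda$ times the volume of a ball of radius $r$ in the torus, so that a vertex sees $m$ others on average. The \emph{logarithmic-degree regime} of \cite{GGNW} is the case where $r=(\log n)^{1/d}$ and the $p_{ij}$ are fixed. There $m=\lambda\nu_d\log n$.

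Let $\cQ$ be the set of distinct densities among the $p_{ij}$. The model is \emph{homogeneous} if $p_{ii}=\pin$ for all $i$ and $p_{ij}=\pout\neq\pin$ for all $i\ne j$. For $i\neq j$, the set of \emph{witnesses} and the CH divergence are
\[
W_{ij}=\{c\in[k]:p_{ic}\ne p_{jc}\},\qquad
D_+(i,j)=1-\min_{t\in[0,1]}\sum_{c=1}^k\pi_c\int p_{ic}^{\,t}\,p_{jc}^{\,1-t}.
\]
Note that $D_+(i,j)\le\pi(W_{ij}):=\sum_{c\in W_{ij}}\pi_c$. The distinctness assumption of \cite{GGNW} says that $W_{ij}=[k]$ for all $i\neq j$. We do not make it.

A permutation $\omega$ of $[k]$ is \emph{permissible} if $\pi_{\omega(i)}=\pi_i$ and $p_{\omega(i)\omega(j)}=p_{ij}$ for all $i,j$. An estimator is given the locations, the observations, and the parameters. It achieves \emph{exact recovery} if, with probability tending to one, it equals $\omega\circ\xs$ for a permissible $\omega$.

\subsection{Exactness of the Relaxations}
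Let $Z^\star_{uv}=\one\{\xs(u)=\xs(v)\}$. For a homogeneous model, the Frieze--Jerrum relaxation of maximum likelihood is
\begin{equation}\label{sdp2}
\max\ \sum_{uv\in E}Z_{uv}\log\frac{\pin(Y_{uv})}{\pout(Y_{uv})}
\quad\text{subject to}\quad Z_{uu}=1,\quad Z_{uv}\ge0,\quad Z\succeq J/k. \tag{SDP$_2$}
\end{equation}

For a general model, let $\cF_s$ be the linear span of the real functions of $x\in[k]^V$ that depend on at most $s$ coordinates. The degree-four sum-of-squares relaxation \cite{Lasserre} optimizes over linear functionals $\pE\colon\cF_4\to\mathbb{R}$:
\begin{equation}\label{sdp4}
\max\ \sum_{uv\in E}\pE\big[\log p_{x(u)x(v)}(Y_{uv})\big]
\quad\text{subject to}\quad \pE[1]=1,\quad \pE[F^2]\ge0\ \ \forall F\in\cF_2. \tag{SDP$_4$}
\end{equation}
This is an SDP whose matrix variable has order $O(k^2|V|^2)$. To a feasible $\pE$ we attach the matrix $Z_{uv}=\pE[\one\{x(u)=x(v)\}]$.

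\begin{assumption}\label{ass}
There is a constant $K$ such that, for all large $n$:
\begin{enumerate}
\item[(i)] either $|\log(p/q)|\le K$ for all $p,q\in\cQ$ on a common support, or all members of $\cQ$ are Gaussian with a common variance;
\item[(ii)] $K^{-1}\,\ell/m\le\mathrm{KL}(p\,\|\,q)\le K\,\ell/m$ for all distinct $p,q\in\cQ$.
\end{enumerate}
\end{assumption}

Part (i) describes the two classes of distributions for which achievability is proved in \cite{GGNW}. In the logarithmic-degree regime, part (ii) follows from part (i) after enlarging $K$.

\begin{theorem}[Achievability]\label{thm:main}
Let Assumption \ref{ass} hold. Suppose that for some fixed $\varepsilon>0$, all large $n$, and all $i\ne j$,
\begin{equation}\label{eq:ch}
m\,D_+(i,j)\ge(1+\varepsilon)\log n.
\end{equation}
If $d=1$, suppose also that
\begin{equation}\label{eq:d1}
m\,\pi(W_{ij})\ge2(1+\varepsilon)\log n.
\end{equation}
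Then the following hold with high probability.
\begin{enumerate}
\item[(a)] The optimal value of \eqref{sdp4} is the log-likelihood of $\xs$, and every optimal solution has $Z=Z^\star$.
\item[(b)] If the model is homogeneous, then $Z^\star$ is the unique optimal solution of \eqref{sdp2}.
\end{enumerate}
In both cases, Algorithm \ref{alg} achieves exact recovery in polynomial time.
\end{theorem}

In the logarithmic-degree regime, no estimator achieves exact recovery if $\lambda\nu_d\min_{i\ne j}D_+(i,j)<1$ \cite{GGNW}. So Theorem \ref{thm:main} is sharp there for $d\ge2$. As a by-product, the MAP estimator succeeds above this threshold when $d\ge2$ and Assumption \ref{ass}(i) holds, as conjectured in \cite{GGNW}. For $d=1$, condition \eqref{eq:d1} cannot be dropped.

\begin{proposition}[Impossibility for $d=1$]\label{prop:d1}
Consider a homogeneous model in the logarithmic-degree regime with $d=1$ and uniform $\pi$. If $2\lambda/k<1$, then no estimator achieves exact recovery.
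\end{proposition}

\subsubsection{Special Cases of the GHCM}
The first two examples are in the logarithmic-degree regime.

\paragraph*{Geometric $\mathbb{Z}_2$ synchronization}
Take $k=2$, $\pin=N(1,\sigma^2)$, and $\pout=N(-1,\sigma^2)$. With $X=2Z-J$, program \eqref{sdp2} maximizes $\sum_{uv\in E}Y_{uv}X_{uv}$ over $X\succeq0$ with unit diagonal. It involves no model parameters. It is exact with high probability if $\lambda\nu_d(1-e^{-1/(2\sigma^2)})>1$ and either $d\ge2$ or $\lambda>1$.

\paragraph*{Geometric submatrix localization}
Take $k=2$, $p_{11}=N(\mu,1)$, and $p_{12}=p_{22}=N(0,1)$. For $d\ge2$, program \eqref{sdp4} is exact with high probability if $\lambda\nu_d\pi_1(1-e^{-\mu^2/8})>1$.

\paragraph*{The general SBM}
Let $\lambda=1$, let $r$ be the diameter, and take $p_{ij}=\mathrm{Bern}(Q_{ij}\log n/n)$ with fixed $Q_{ij}>0$. This is the SBM on $\mathrm{Poisson}(n)$ vertices, and Assumption \ref{ass} holds with $m=n$. Program \eqref{sdp4} is exact with high probability if
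\[
\min_{i\ne j}\max_{t\in[0,1]}\sum_{c=1}^k\pi_c\big(tQ_{ic}+(1-t)Q_{jc}-Q_{ic}^{t}Q_{jc}^{1-t}\big)>1,
\]
which is the threshold of \cite{AS}.

\subsubsection{Robustness Under Monotone Adversaries}
The \emph{symmetric GSBM} is the homogeneous model in the logarithmic-degree regime with uniform $\pi$, $\pin=\mathrm{Bern}(a)$, and $\pout=\mathrm{Bern}(b)$. A \emph{monotone adversary} sees the whole instance, including $\xs$. It may add edges within communities and delete edges between them.

\begin{theorem}\label{thm:monotone}
Consider the symmetric GSBM with fixed $k\ge2$, $d\ge1$, and $0<b<a<1$. Let
\[
I=\frac{2\lambda\nu_d}{k}\Big(1-\sqrt{ab}-\sqrt{(1-a)(1-b)}\Big).
\]
\begin{enumerate}
\item If $I<1$, or if $d=1$ and $2\lambda/k<1$, then exact recovery is impossible even without an adversary.
\item Suppose that $I>1$, and that $d\ge2$ or $2\lambda/k>1$. Then with high probability, whatever a monotone adversary does, $Z^\star$ is the unique optimal solution of \eqref{sdp2} and Algorithm \ref{alg} recovers the communities.
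\end{enumerate}
\end{theorem}

\section{Exact Recovery Algorithm}\label{sec:alg}
\begin{algorithm}\label{alg}
The input is $E$ and the observations $(Y_{uv})_{uv\in E}$.
\begin{enumerate}
\item Find a feasible point of \eqref{sdp4}, or of \eqref{sdp2} if the model is homogeneous, whose value is within $n^{-5}$ of the optimum.
\item Put $u$ and $v$ in the same class if $Z_{uv}>1/2$. Return \texttt{FAIL} unless this defines a partition into $k$ classes.
\item Among the $k!$ ways of naming the classes, keep those of largest likelihood. Return one of these that maximizes $\prod_u\pi_{x(u)}$.
\end{enumerate}
\end{algorithm}

Step 1 takes polynomial time by the ellipsoid method: both feasible sets are bounded, and the uniform distribution on labelings gives a strictly feasible point of each.

We analyze the two programs together. A feasible point assigns to each pair $u,v\in V$, possibly equal or not visible, a probability vector $\rho_{uv}$ on $\cQ$:
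\begin{align*}
\rho_{uv}(\pin)&=Z_{uv},\qquad\rho_{uv}(\pout)=1-Z_{uv}&&\text{for \eqref{sdp2}},\\
\rho_{uv}(q)&=\pE\big[\one\{p_{x(u)x(v)}=q\}\big]&&\text{for \eqref{sdp4}}.
\end{align*}
Define the \emph{discrepancy} of a pair, and of the whole feasible point, by
\[
\delta_{uv}=1-\rho_{uv}(p^\star_{uv}),\qquad\cD=\sum_{uv\in E}\delta_{uv}.
\]
The objective value of the ground truth minus that of the feasible point is
\begin{equation}\label{eq:gap}
\Gamma=\sum_{uv\in E}\sum_{q\in\cQ}\rho_{uv}(q)L_{uv}(q),\qquad\text{where}\quad L_{uv}(q)=\log\frac{p^\star_{uv}(Y_{uv})}{q(Y_{uv})}.
\end{equation}
Theorem \ref{thm:main} follows from a linear lower bound on this loss.

\begin{theorem}\label{thm:growth}
Under the hypotheses of Theorem \ref{thm:main}, there is a constant $\kappa>0$ such that the following holds with high probability. Every feasible point of \eqref{sdp4}, and in the homogeneous case every feasible point of \eqref{sdp2}, satisfies
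\[
\Gamma\ge\frac{\kappa\log n}{2m}\,\cD\qquad\text{and}\qquad\max_{u,v}|Z_{uv}-Z^\star_{uv}|\lesssim n\sqrt{\cD}.
\]
\end{theorem}

\section{Proof Outline}\label{sec:outline}
A feasible point gives each vertex a unit vector. These vectors can rotate slowly across the torus at very little cost, so we cannot compare them with one global set of reference vectors. We use local references instead, and we bound every error by the discrepancy in its own neighborhood.

\paragraph*{Frames}
A \emph{frame} consists of one vertex from each community. If the $k$ vectors of a frame are nearly orthogonal, then any vertex whose vector is nearly orthogonal to $k-1$ of them must be close to the last (Lemma \ref{lem:elim}). The relaxation can therefore identify a label by elimination. This is needed near the threshold, where a vertex may see no member of its own community.

\paragraph*{Connectivity}
We cut the torus into small blocks and pick a frame in a well-populated block. Agreement with the frame then spreads through witnesses. Appendix \ref{app:conn} shows that it fills any given neighborhood within a \emph{bounded} number of steps. Each step loses a constant factor, so global connectivity alone would not be enough.

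\paragraph*{Local expansion}
The central step is Theorem \ref{thm:expansion}, which does not involve the observations. It writes the incorrect part of $\rho$ as a nonnegative combination of single-vertex relabelings plus a remainder. The total weight of the relabelings is $O(\cD/m)$. So is the sum of the nuclear norms of the remainder over all neighborhoods.

\paragraph*{Exactness}
The mean of the loss is of order $\ell\,\cD/m$. In each neighborhood the noise has operator norm $O(\sqrt\ell)$, so its effect on the remainder is negligible. Its effect on a relabeling is negligible too, except at a sparse set of atypical vertices. At those vertices we use the fact that the genie succeeds with a margin of order $\ell$.

\section{Discussion and Future Work}\label{sec:disc}
Under the hypotheses of Theorem \ref{thm:main}, local-to-global amplification holds for a convex program: once no single relabeling comes close to improving the likelihood, no fractional solution improves it.

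Several questions remain. We prove no converse at radii strictly between the logarithmic-degree regime and the SBM. For $d=1$, we show that \eqref{eq:d1} is necessary only for homogeneous models with a uniform prior. Our algorithm is much slower than propagation, and it would be useful to know whether a degree-two relaxation suffices for every GHCM. Finally, Theorem \ref{thm:monotone} does not give the semirandom threshold of an asymmetric GSBM.

\appendix

\section{Additional Notation}\label{app:notation}
\paragraph*{Vectors}
Every feasible point of either program yields unit vectors $z_0$ and $(z_u)_{u\in V}$ in a Euclidean space, and symmetric operators $(A_q)_{q\in\cQ}$ with $\|A_q\|\le k$, such that for all $u,v\in V$,
\begin{equation}\label{eq:vectors}
\ip{z_u}{z_0}=k^{-1/2},\qquad\ip{z_u}{z_v}=Z_{uv}\ge0,\qquad\ip{z_u}{A_qz_v}=\rho_{uv}(q).
\end{equation}

For \eqref{sdp2}, write $Z-J/k$ as the Gram matrix of vectors $z'_u$. Take a unit vector $z_0$ orthogonal to all of them, and put $z_u=k^{-1/2}z_0+z'_u$. Then $A_{\pin}=\mathrm{Id}$ and $A_{\pout}=kz_0z_0^\top-\mathrm{Id}$ satisfy \eqref{eq:vectors}.

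For \eqref{sdp4}, let $H$ be $\cF_2$ with the inner product $\pE[FG]$, modulo null vectors. We write $\|F\|^2=\pE[F^2]$. A nonnegative function of two coordinates is the square of an element of $\cF_2$, so $\pE$ is nonnegative on it. Let
\[
y_{u,a}=\one\{x(u)=a\},\qquad\phi_q(u,v)=\one\{p_{x(u)x(v)}=q\}=\sum_{a,b}\one\{p_{ab}=q\}\,y_{u,a}\,y_{v,b}.
\]
In $H^k$, take $z_u=(y_{u,1},\dots,y_{u,k})$ and $z_0=k^{-1/2}(1,\dots,1)$. Let $A_q$ act by the matrix $(\one\{p_{ab}=q\})_{a,b}$. Then \eqref{eq:vectors} holds.

\paragraph*{Frames}
A \emph{frame} is a tuple $(t_1,\dots,t_k)$ of vertices with $\xs(t_i)=i$. Its defects are
\[
\Delta_0=\sum_{i\ne j}Z_{t_it_j},\qquad\Delta=\Delta_0+\sum_{i,j}\delta_{t_it_j}.
\]
Both sums run over ordered pairs, and the second includes $i=j$. For a vertex $u$ of community $i$, put
\[
g_u=z_u-z_{t_i},\qquad\beta_u=1-Z_{ut_i}=\tfrac12\|g_u\|^2,\qquad\beta'_u=\sum_{a\ne i}Z_{ut_a}.
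\]
If $\xs(u)=i$ and $\xs(v)=j$, then for any operator $A$,
\begin{equation}\label{eq:bilinear}
\ip{z_u}{Az_v}=\ip{z_u}{Az_{t_j}}+\ip{z_{t_i}}{Az_v}-\ip{z_{t_i}}{Az_{t_j}}+\ip{g_u}{Ag_v}.
\end{equation}

\section{Proof of Impossibility (Proposition \ref{prop:d1})}
The vertices of communities $1$ and $2$ form a Poisson process $V'$ of intensity $\lambda'=2\lambda/k<1$. Take $\lfloor n/(2\ell)\rfloor$ disjoint arcs of length $2\ell$. Independently for each arc, with probability $n^{-\lambda'}(1-n^{-\lambda'})$, its first half misses $V'$ and its second half meets $V'$. The number of such arcs tends to infinity in probability. Hence so does the number $N$ of connected components of the graph of visible pairs on $V'$.

Exchanging labels $1$ and $2$ on any union of these components changes neither the prior nor the likelihood. Suppose that $\xs$ is revealed up to these exchanges. Its posterior is then uniform on $2^N$ labelings, so any estimator succeeds with conditional probability at most $k!\,2^{-N}$. \qed

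\section{Local Connectivity of the Visibility Graph}\label{app:conn}
In Appendices \ref{app:conn}--\ref{app:exact} we assume the hypotheses of Theorem \ref{thm:main}. We may take $\varepsilon\le1$, and we set $\eta=\varepsilon/8$. By \eqref{eq:ch},
\begin{equation}\label{eq:witness}
m\ge m\,\pi(W_{ij})\ge(1+\varepsilon)\ell\qquad\text{for all }i\ne j.
\end{equation}
In particular, every $W_{ij}$ is nonempty.

Fix $\chi>0$ with $2\sqrt d\chi<1$ and $(1-2\sqrt d\chi)^d-\chi^d/\nu_d\ge1-\eta$. Tile the torus by a grid of congruent cubes, called \emph{blocks}, of side length in $[\chi r/2,\chi r]$. Write $B\sim B'$ if every point of $B$ is within distance $r$ of every point of $B'$. This holds whenever $B$ and $B'$ are equal or touch.

Let $\cN_s(B)$ be the set of blocks whose grid coordinates each differ from those of $B$ by at most $s$, cyclically. With $s_0=\lceil2/\chi\rceil+1$, every vertex visible from a vertex of $B$ lies in $\cN_{s_0}(B)$.

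A \emph{cell} is a pair $(B,i)$, and its vertices are those of community $i$ in $B$. Its \emph{mass} is their expected number, $\lambda\pi_i\operatorname{vol}(B)$. Every cell has mass at least $c_0m$, where $c_0=(\chi/2)^d\min_i\pi_i/\nu_d$. It follows that there are $O(n)$ blocks.

For $0<t<1$ we have $\pr(\mathrm{Poisson}(\mu)\le t\mu)\le e^{-\mu(1-t+t\log t)}$. So we can fix $\gamma>0$ such that
\begin{equation}\label{eq:poisson}
\pr(\mathrm{Poisson}(\mu)<\gamma m)\le e^{-(1-\eta)\mu}\qquad\text{for all }\mu\ge c_0m.
\end{equation}
A cell is \emph{occupied} if it has at least $\gamma m$ vertices. A block is \emph{full} if all its $k$ cells are occupied.

\begin{definition}[Exploration]
Let $\cN$ be a set of blocks containing a full block $B_0$. The exploration of $\cN$ from $B_0$ starts with the cells of $B_0$ \emph{reached}. A further cell $(B,i)$ with $B\in\cN$ becomes reached if, for every $j\ne i$, there is a previously reached, occupied cell $(B',c)$ with $B'\sim B$ and $c\in W_{ij}$. This continues until no cell can be added.
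\end{definition}

Once all cells of a full block are reached, so are all cells of the blocks of $\cN$ that touch it. Define the constants
\[
M=\lceil2/c_0\rceil,\qquad s_1=s_0+M,\qquad s_2=s_1+(M+1)s_0.
\]

\begin{proposition}\label{prop:conn}
With high probability, every block $B$ has the following properties.
\begin{enumerate}
\item[(i)] $B$ contains at most $8m$ vertices.
\item[(ii)] $\cN_M(B)$ contains a full block.
\item[(iii)] For some full block $B_0\in\cN_{s_2}(B)$, the exploration of $\cN_{s_2}(B)$ from $B_0$ reaches every cell of $\cN_{s_1}(B)$, occupied or not.
\end{enumerate}
\end{proposition}

\begin{proof}
A block has at most $m$ vertices in expectation. It has more than $8m$ with probability at most $(e/8)^{8m}\le n^{-8}$, and a union bound gives (i).

By \eqref{eq:poisson} and independence, a fixed set of cells of total mass at least $(1+\varepsilon/2)\ell$ is entirely unoccupied with probability at most $n^{-1-\varepsilon/4}$. Each $\cN_{s_2}(B)$ has a bounded number of sets of cells. Thus, with high probability,
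\begin{equation}\label{eq:mass}
\text{for every $B$, the unoccupied cells of $\cN_{s_2}(B)$ have total mass less than }(1+\varepsilon/2)\ell.
\end{equation}
We deduce (ii) and (iii) from \eqref{eq:mass}.

There are fewer than $2\ell/(c_0m)\le M\ell/m$ unoccupied cells in $\cN_{s_2}(B)$. If $m\ge M\ell$, then all blocks are full, and both claims hold with $B_0=B$.

Now let $m<M\ell$. Then $r^d=O(\ell)$, so $\cN_{s_2}(B)$ does not wrap around the torus. It has fewer than $M$ unoccupied cells, which gives (ii). Consider the $M+1$ disjoint shells
\[
\cN_{s+s_0}(B)\setminus\cN_s(B),\qquad s=s_1,\ s_1+s_0,\ \dots,\ s_1+Ms_0.
\]
One of them consists of full blocks, and we fix the corresponding $s$.

Order the blocks lexicographically by their coordinates relative to $B$. For any block $B'\in\cN_s(B)$, the blocks $B''\sim B'$ cover the ball of radius $(1-2\sqrt d\chi)r$ about the center of $B'$. By central symmetry and the choice of $\chi$, those that precede $B'$ have total volume at least $(1-\eta)\nu_dr^d/2$. The same holds for those that follow $B'$.

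\emph{Case $d\ge2$.} Any two blocks of the shell are joined by a chain of touching blocks of the shell. Starting from any $B_0$ in the shell, the exploration therefore reaches all cells of the shell. Suppose that it misses a cell of $\cN_s(B)$. Among the missed cells of $\cN_s(B)$, let $(B^-,i)$ have the first block and let $(B^+,i')$ have the last.

Since $(B^-,i)$ is missed, there is $j\neq i$ such that no cell $(B',c)$ with $B'\sim B^-$ and $c\in W_{ij}$ is both reached and occupied. Any $B'\sim B^-$ lies in the shell or in $\cN_s(B)$. If it also precedes $B^-$, all its cells are reached. Hence all cells
\[
(B',c)\qquad\text{with}\quad B'\sim B^-,\quad B'\text{ preceding }B^-,\quad c\in W_{ij}
\]
are unoccupied. Their total mass is at least $(1-\eta)m\,\pi(W_{ij})/2$.

In the same way, for some $j'\ne i'$, the blocks following $B^+$ contain unoccupied cells of $\cN_{s_2}(B)$ of total mass at least $(1-\eta)m\,\pi(W_{i'j'})/2$. The two families are disjoint. By \eqref{eq:witness}, their combined mass is at least $(1-\eta)(1+\varepsilon)\ell\ge(1+\varepsilon/2)\ell$. This contradicts \eqref{eq:mass}.

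\emph{Case $d=1$.} Choose $B_0$ in the left half of the shell, so that all cells of that half are reached. If a cell of $\cN_s(B)$ is missed, the argument for $B^-$ still applies. By \eqref{eq:d1}, it alone gives unoccupied mass at least $(1-\eta)(1+\varepsilon)\ell$, again contradicting \eqref{eq:mass}.
\end{proof}

\section{Local Expansion of Feasible Points}
This appendix is deterministic. We fix locations and labels satisfying Proposition \ref{prop:conn}, with $n$ large. We also fix a feasible point of \eqref{sdp4}, or of \eqref{sdp2} in the homogeneous case. No implicit constant depends on that point.

\subsection{Inequalities Relative to a Frame}
In this subsection the frame is arbitrary, and vertices need not be distinct or visible to one another.

\begin{lemma}[Elimination]\label{lem:elim}
Every vertex $u$ satisfies $|\beta'_u-\beta_u|\le\sqrt{2\beta_u\Delta_0}+\Delta_0$. Consequently,
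\[
\beta_u\le2\beta'_u+4\Delta_0\qquad\text{and}\qquad\beta'_u\le2\beta_u+2\Delta_0.
\]
\end{lemma}

\begin{proof}
Let $\theta=\sum_jz_{t_j}-\sqrt k\,z_0$ and $i=\xs(u)$. By \eqref{eq:vectors},
\[
\|\theta\|^2=\Delta_0,\qquad\ip{z_u}{\theta}=\beta'_u-\beta_u,\qquad0\le\ip{z_{t_i}}{\theta}\le\Delta_0.
\]
The first claim follows from $z_u=z_{t_i}+g_u$ and Cauchy--Schwarz. For the other two, use $\sqrt{2\beta_u\Delta_0}\le\beta_u/2+\Delta_0$.
\end{proof}

\begin{lemma}\label{lem:deg4}
For a feasible point of \eqref{sdp4} and any vertices $u,v,w$:
\begin{enumerate}
\item[(a)] if $p^\star_{uw}\ne p^\star_{vw}$, then $Z_{uv}\le2\delta_{uw}+2\delta_{vw}$;
\item[(b)] if $\xs(u)=\xs(v)$, then $\delta_{uw}\lesssim\delta_{vw}+(1-Z_{uv})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=p^\star_{uw}$, so that $\|1-\phi_q(u,w)\|^2=\delta_{uw}$.

(a) Let $F=\one\{x(u)=x(v)\}$. Then $\|F\|^2=Z_{uv}$, and $F\phi_q(u,w)=F\phi_q(v,w)$ identically. Also $\|\phi_q(v,w)\|^2=\rho_{vw}(q)\le\delta_{vw}$. By Cauchy--Schwarz,
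\[
Z_{uv}=\pE\big[F\,(1-\phi_q(u,w))\big]+\pE\big[F\,\phi_q(v,w)\big]\le\sqrt{Z_{uv}}\,\big(\sqrt{\delta_{uw}}+\sqrt{\delta_{vw}}\big).
\]

(b) The functions $G_{ab}=(y_{u,a}-y_{v,a})y_{w,b}$ belong to $\cF_2$, and
\[
\sum_{a,b}\|G_{ab}\|^2=\sum_a\|y_{u,a}-y_{v,a}\|^2=2(1-Z_{uv}).
\]
The difference $\phi_q(u,w)-\phi_q(v,w)$ is a sum of some of the $G_{ab}$. Since $q=p^\star_{vw}$ as well, the triangle inequality gives $\sqrt{\delta_{uw}}\le\sqrt{\delta_{vw}}+k\sqrt{2(1-Z_{uv})}$.
\end{proof}

The next two lemmas hold for both programs.

\begin{lemma}[Propagation]\label{lem:prop}
Let $\xs(u)=i$. For each $j\ne i$, let $v_j$ be a vertex with $\xs(v_j)\in W_{ij}$. Then
\[
\beta_u\lesssim\Delta+\sum_{j\ne i}(\delta_{uv_j}+\beta_{v_j}).
\]
\end{lemma}

\begin{proof}
Consider \eqref{sdp4}. Fix $j\neq i$ and let $c=\xs(v_j)$. The two parts of Lemma \ref{lem:deg4} give
\[
Z_{ut_j}\le2\delta_{uv_j}+2\delta_{t_jv_j}\qquad\text{and}\qquad\delta_{v_jt_j}\lesssim\delta_{t_ct_j}+\beta_{v_j}.
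\]
Sum over $j$ and use $\beta_u\le2\beta'_u+4\Delta_0$.

Consider \eqref{sdp2}, where $W_{ij}=\{i,j\}$. If some $v_j$ is in community $i$, then the triangle inequality for $z_u,z_{v_j},z_{t_i}$ gives $\beta_u\le2\delta_{uv_j}+2\beta_{v_j}$. Otherwise $\xs(v_j)=j$ for every $j\ne i$. By \eqref{eq:bilinear} with $A=\mathrm{Id}$, and since $Z_{t_iv_j}\ge0$,
\[
Z_{ut_j}\le\delta_{uv_j}+\Delta_0+2\sqrt{\beta_u\beta_{v_j}}\le\delta_{uv_j}+\Delta_0+\frac{\beta_u}{4k}+4k\beta_{v_j}.
\]
Sum over $j$, use $\beta_u\le2\beta'_u+4\Delta_0$, and move the multiple of $\beta_u$ to the left.
\end{proof}

\begin{lemma}[First-order term]\label{lem:first}
Let $\xs(u)=i$, $j\in[k]$, and $q\in\cQ\setminus\{p_{ij}\}$. Then
\[
\Big|\rho_{ut_j}(q)-\sum_{a\ne i}Z_{ut_a}\one\{p_{aj}=q\}\Big|\lesssim\sqrt{\beta_u\Delta}+\Delta.
\]
\end{lemma}

\begin{proof}
For \eqref{sdp2}, the left side is $0$ if $j\ne i$ and $|\beta_u-\beta'_u|$ if $j=i$. So Lemma \ref{lem:elim} applies.

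For \eqref{sdp4}, put $\psi_c=\one\{p_{c\,x(t_j)}=q\}$ and $N_c=\sum_ay_{t_a,c}$. Define $\zeta\in H^k$ by
\[
\zeta_c=\psi_c-\sum_a\one\{p_{aj}=q\}\,y_{t_a,c}.
\]
The term $a=i$ vanishes, so the left side of the lemma is $|\ip{z_u}{\zeta}|$. Since $y_{t_a,c}\,\psi_c=y_{t_a,c}\,\phi_q(t_a,t_j)$, we have the identity
\begin{equation}\label{eq:zeta}
\zeta_c=\psi_c(1-N_c)+\sum_ay_{t_a,c}\big(\phi_q(t_a,t_j)-\one\{p_{aj}=q\}\big).
\end{equation}

The functions $\psi_c(1-N_c)$ and $(1-\psi_c)(1-N_c)$ belong to $\cF_2$, and their squares add up to $(1-N_c)^2$. Moreover, $N_c-1$ is the $c$th coordinate of the vector $\theta$ from the proof of Lemma \ref{lem:elim}. Hence the first term of \eqref{eq:zeta} has squared norm at most $\Delta_0$.

The $a$th term of the sum in \eqref{eq:zeta} depends only on $x(t_a)$ and $x(t_j)$. It is bounded by $1$ in absolute value and vanishes when $p_{x(t_a)x(t_j)}=p_{aj}$. Its squared norm is therefore at most $\delta_{t_at_j}$.

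We conclude that $\|\zeta\|^2\lesssim\Delta$, and so $|\ip{g_u}{\zeta}|\lesssim\sqrt{\beta_u\Delta}$. Finally, $|\ip{z_{t_i}}{\zeta}|\le\delta_{t_it_j}+\Delta_0\le\Delta$.
\end{proof}

\subsection{Choosing a Frame for Each Block}
For a block $B$, let $\tau_B$ be $m^{-2}$ times the sum of $\delta_{uv}$ over the pairs $uv\in E$ with both endpoints in $\cN_{s_2}(B)$. Each pair is counted for a bounded number of blocks, so
\begin{equation}\label{eq:overlap}
\sum_B\tau_B\lesssim\cD/m^2.
\end{equation}

\begin{lemma}\label{lem:frame}
For each block $B$ there is a frame with
\[
\Delta\lesssim\tau_B\qquad\text{and}\qquad\sum_{u\text{ in }\cN_{s_1}(B)}\beta_u\lesssim m\tau_B.
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau_B$. Let $B_0$ be given by Proposition \ref{prop:conn}(iii), and let $S$ be its vertex set. Any two distinct vertices of $S$ form a visible pair, and each community has between $\gamma m$ and $8m$ vertices in $S$. We claim that
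\begin{equation}\label{eq:cross}
\sum_{u,v\in S:\ \xs(u)\ne\xs(v)}Z_{uv}\lesssim m^2\tau.
\end{equation}
For \eqref{sdp2}, each summand equals $\delta_{uv}$. For \eqref{sdp4}, pick $c\in W_{\xs(u)\xs(v)}$ and average Lemma \ref{lem:deg4}(a) over the vertices $w\in S\setminus\{u,v\}$ of community $c$. There are at least $\gamma m/2$ of them. Summing over $u$ and $v$ gives \eqref{eq:cross}.

Choose the $t_i$ independently, with $t_i$ uniform among the vertices of community $i$ in $S$. By \eqref{eq:cross} and the definition of $\tau$, the nonnegative quantity
\[
\Delta_0+\sum_{i\ne j}\delta_{t_it_j}+\frac1m\sum_{u\in S}\beta'_u+\frac1m\sum_i\sum_{v\in S\setminus\{t_i\}}\delta_{t_iv}
\]
has expectation $\lesssim\tau$. Fix a frame for which it is at most its expectation. Lemma \ref{lem:elim} gives $\sum_{u\in S}\beta_u\lesssim m\tau$.

To bound $\Delta$, it remains to bound $\delta_{t_it_i}$. For \eqref{sdp2} it is zero. For \eqref{sdp4}, Lemma \ref{lem:deg4}(b) gives $\delta_{t_it_i}\lesssim\delta_{vt_i}+\beta_v$ for each $v\in S\setminus\{t_i\}$ of community $i$. Averaging over $v$ yields $\delta_{t_it_i}\lesssim\tau$. Thus $\Delta\lesssim\tau$.

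Now follow the exploration from $B_0$. Let $C$ be the vertex set of a newly reached cell of community $i$. For $j\ne i$, let $C_j$ be the vertex set of the previously reached, occupied cell used for $j$. The sets $C$ and $C_j$ are disjoint, and all pairs between them are visible. Average Lemma \ref{lem:prop} over $v_j\in C_j$ and sum over $u\in C$. Since $|C|\le8m$ and $|C_j|\ge\gamma m$, we obtain
\[
\sum_{u\in C}\beta_u\lesssim m\tau+\sum_{j\ne i}\sum_{v\in C_j}\beta_v.
\]
The exploration has at most $k(2s_2+1)^d$ steps, which is a constant. By induction, $\sum_{u\in C}\beta_u\lesssim m\tau$ for every reached cell. All cells of $\cN_{s_1}(B)$ are reached.
\end{proof}

\subsection{The Expansion}
For each block $B$, fix a full block $\overline B\in\cN_M(B)$, and let $V_B$ be the set of vertices in $\cN_{s_0}(B)$. For a vertex $u$ in $B$ and a label $a\ne\xs(u)$, define
\[
\alpha_{u,a}=\text{the average of $Z_{uv}$ over the vertices $v$ of the cell }(\overline B,a).
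\]
This is the weight we give to relabeling $u$ as $a$. It is nonnegative and does not depend on any frame.

For $q\in\cQ$, define a symmetric matrix $R^q$ indexed by $V$ as follows. Let $\xs(u)=i$ and $\xs(v)=j$. If $q=p_{ij}$, set $R^q_{uv}=0$. Otherwise, define $R^q_{uv}$ by
\begin{equation}\label{eq:expansion}
\rho_{uv}(q)=\sum_{a\ne i}\alpha_{u,a}\one\{p_{aj}=q\}+\sum_{b\ne j}\alpha_{v,b}\one\{p_{ib}=q\}+R^q_{uv}.
\end{equation}
Let $R^q_B$ be the principal submatrix of $R^q$ on $V_B$.

\begin{theorem}[Local expansion]\label{thm:expansion}
We have
\[
\sum_u\sum_{a\ne\xs(u)}\alpha_{u,a}+\sum_B\sum_{q\in\cQ}\|R^q_B\|_*\lesssim\cD/m.
\]
\end{theorem}

\begin{proof}
Fix $B$, write $\tau=\tau_B$, and use the frame of Lemma \ref{lem:frame}. For $u\in V_B$, put $\epsilon_u=\tau+\sqrt{\beta_u\tau}$. Since $|V_B|\lesssim m$ and $\sum_{u\in V_B}\beta_u\lesssim m\tau$,
\begin{equation}\label{eq:eps}
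\sum_{u\in V_B}\epsilon_u^2\lesssim m\tau^2.
\end{equation}

Let $u\in V_B$ have community $i$, and let $a\ne i$. For a vertex $v$ of community $a$, identity \eqref{eq:bilinear} and Lemma \ref{lem:elim} give
\[
|Z_{uv}-Z_{ut_a}|\le\beta'_v+\Delta_0+2\sqrt{\beta_u\beta_v}\lesssim\beta_v+\tau+\sqrt{\beta_u\beta_v}.
\]
The cell defining $\alpha_{u,a}$ is occupied and lies in $\cN_{s_0+M}(B)=\cN_{s_1}(B)$. So the average of $\beta_v$ over it is $\lesssim\tau$. By Jensen's inequality,
\begin{equation}\label{eq:alpha}
|\alpha_{u,a}-Z_{ut_a}|\lesssim\epsilon_u.
\end{equation}
Together with Lemma \ref{lem:elim}, this gives $\alpha_{u,a}\lesssim\beta_u+\tau$. Hence $\sum_{u\in V_B}\sum_a\alpha_{u,a}\lesssim m\tau$.

Next fix $i,j$ and $q\ne p_{ij}$. Consider the submatrix of $R^q_B$ with rows in community $i$ and columns in community $j$. By \eqref{eq:bilinear},
\[
\rho_{uv}(q)=\rho_{ut_j}(q)+\rho_{vt_i}(q)-\rho_{t_it_j}(q)+\ip{g_u}{A_qg_v},
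\]
where $0\le\rho_{t_it_j}(q)\le\Delta\lesssim\tau$. Apply Lemma \ref{lem:first} and \eqref{eq:alpha} to the first two terms. On this submatrix we get
\[
R^q_{uv}=e_u+e'_v+\ip{g_u}{A_qg_v},\qquad|e_u|\lesssim\epsilon_u,\quad|e'_v|\lesssim\epsilon_v,
\]
where $e_u$ does not depend on $v$ and $e'_v$ does not depend on $u$.

The matrices $(e_u)_{u,v}$ and $(e'_v)_{u,v}$ have rank at most one. By \eqref{eq:eps}, their nuclear norms are $\lesssim\sqrt{m\tau^2}\sqrt m=m\tau$. The nuclear norm of a product is at most the product of the Frobenius norms of its factors. So the matrix $(\ip{g_u}{A_qg_v})_{u,v}$ has nuclear norm at most $k\sum_{u\in V_B}\|g_u\|^2\lesssim m\tau$.

Adding the at most $k^2$ submatrices gives $\|R^q_B\|_*\lesssim m\tau$. Now sum over $B$ and use \eqref{eq:overlap}.
\end{proof}

\section{Proof of Exact Recovery}\label{app:exact}
An \emph{array} is a family $f=(f_{uv}(q))_{uv\in E,\,q\in\cQ}$ of real numbers with $f_{uv}(p^\star_{uv})=0$. For $a\ne\xs(u)$, put
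\[
f(u\to a)=\sum_{v:\,uv\in E}f_{uv}\big(p_{a\,\xs(v)}\big).
\]
For the array $L$ of \eqref{eq:gap}, the number $L(u\to a)$ is the margin by which the genie prefers the true label of $u$ to $a$.

Assign each pair in $E$ to the block of one of its endpoints, by a rule that depends only on the locations. Let $f^q_B$ be the symmetric matrix on $V_B$ with entries $f_{uv}(q)$ on the pairs assigned to $B$, and zeros elsewhere. By \eqref{eq:expansion}, every array satisfies
\begin{equation}\label{eq:array}
\sum_{uv\in E}\sum_qf_{uv}(q)\rho_{uv}(q)=\sum_u\sum_{a\ne\xs(u)}\alpha_{u,a}\,f(u\to a)+\frac12\sum_B\sum_q\operatorname{tr}\big(f^q_BR^q_B\big).
\end{equation}

Write $L=\mu+\xi$, where $\mu_{uv}(q)=\mathrm{KL}(p^\star_{uv}\,\|\,q)$ is the mean of $L_{uv}(q)$ given the locations and labels. Set $h=\ell/m\le1$. By Assumption \ref{ass}(ii), we have $h/K\le\mu_{uv}(q)\le Kh$ whenever $q\ne p^\star_{uv}$.

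We use the following bound of Bandeira and van Handel \cite[Corollaries 3.9 and 3.12, Remark 3.13]{BvH}. Let $X$ be an $N\times N$ symmetric matrix whose entries on and above the diagonal are independent and centered. Suppose that they are all bounded by $b$ in absolute value, or all Gaussian with standard deviation at most $b$. Let $\sigma^2=\max_u\sum_v\E X_{uv}^2$. Then, for an absolute constant $C$ and all $t\geq0$,
\begin{equation}\label{eq:bvh}
\pr(\|X\|>C\sigma+t)\le Ne^{-t^2/(Cb^2)}.
\end{equation}

\begin{lemma}\label{lem:noise}
With high probability:
\begin{enumerate}
\item[(a)] $L(u\to a)\ge\varepsilon\ell/2$ for all $u\in V$ and $a\ne\xs(u)$;
\item[(b)] $\|\xi^q_B\|\lesssim\sqrt\ell$ for all blocks $B$ and all $q\in\cQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the genie computation of \cite{GGNW}. Add a vertex $u$ of community $i$ at any location. The numbers of vertices that it sees in the communities $c\in[k]$ are independent Poisson variables with means $m\pi_c$. Thus, for $t\in[0,1]$,
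\[
\E\,e^{-tL(u\to a)}=\exp\Big(-m\Big(1-\sum_c\pi_c\int p_{ic}^{\,1-t}p_{ac}^{\,t}\Big)\Big).
\]
With the best $t$, Markov's inequality and \eqref{eq:ch} give
\[
\pr\big(L(u\to a)<\varepsilon\ell/2\big)\le e^{\varepsilon\ell/2-mD_+(i,a)}\le n^{-1-\varepsilon/2}.
\]
By the Mecke formula, the expected number of violations is at most $\lambda kn^{-\varepsilon/2}$.

(b) Condition on locations and labels satisfying Proposition \ref{prop:conn}. Let $q\ne p^\star_{uv}$ and $X=L_{uv}(q)$. In the Gaussian case, $X$ is Gaussian with variance $2\mu_{uv}(q)\lesssim h$. In the bounded case, $|X|\le K$ and $\E e^{-X}=1$, so
\[
\E X^2\lesssim\E[e^{-X}-1+X]=\mu_{uv}(q)\lesssim h.
\]
In both cases, \eqref{eq:bvh} applies to $\xi^q_B$ with $N\lesssim m\lesssim n$, $\sigma^2\lesssim mh=\ell$, and $b\lesssim1$. Take $t$ to be a large constant times $\sqrt\ell$, and apply a union bound over the $O(n)$ choices of $B$ and $q$.
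\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
We work on the events of Proposition \ref{prop:conn} and Lemma \ref{lem:noise}. They do not depend on the feasible point. Every vertex belongs to at most $C_1m$ visible pairs, where $C_1=8(2s_0+1)^d$. Set
\[
\kappa=\min\{1/K,\ \varepsilon/(2C_1)\}.
\]

\emph{Step 1: Atypical vertices are sparse.} Let
\[
U=\{u\in V:\ \xi(u\to a)<-\ell^{3/4}\text{ for some }a\ne\xs(u)\}.
\]
Let $\one_{B,j}$ be the indicator vector of community $j$ in $V_B$. Extending vectors by zero, we have
\[
\xi(u\to a)=\sum_{B'}\sum_{j}\big(\xi^{p_{aj}}_{B'}\one_{B',j}\big)_u.
\]
For $u\in V_B$, only the blocks $B'\in\cN_{2s_0}(B)$ contribute. By Lemma \ref{lem:noise}(b), each vector in the sum has squared norm $\lesssim\ell m$. Therefore $\sum_{u\in V_B}\sum_a\xi(u\to a)^2\lesssim\ell m$, and
\begin{equation}\label{eq:U}
|U\cap V_B|\lesssim m\,\ell^{-1/2}\qquad\text{for every }B.
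\end{equation}

\emph{Step 2: Keeping the mean only at atypical vertices.} Define an array $f$ by
\[
f_{uv}(q)=\xi_{uv}(q)+\big(\mu_{uv}(q)-\kappa h\big)\,\one\{u\in U\text{ or }v\in U\}\qquad\text{for }q\ne p^\star_{uv}.
\]
For such $q$ we have $\mu_{uv}(q)\ge\kappa h$, and so $L_{uv}(q)\ge\kappa h+f_{uv}(q)$. Since $\rho\ge0$, equation \eqref{eq:gap} gives
\begin{equation}\label{eq:lower}
\Gamma\ge\kappa h\,\cD+\sum_{uv\in E}\sum_qf_{uv}(q)\rho_{uv}(q).
\end{equation}

If $u\in U$, then Lemma \ref{lem:noise}(a) gives $f(u\to a)\ge L(u\to a)-\kappa hC_1m\ge0$. If $u\notin U$, then $f(u\to a)\ge\xi(u\to a)\ge-\ell^{3/4}$.

The entries of $f^q_B-\xi^q_B$ are at most $Kh$ in absolute value. By \eqref{eq:U}, the number of nonzero entries is $\lesssim m^2\ell^{-1/2}$. The Frobenius norm of this matrix is thus $\lesssim hm\ell^{-1/4}=\ell^{3/4}$. With Lemma \ref{lem:noise}(b), we obtain $\|f^q_B\|\lesssim\ell^{3/4}$.

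\emph{Step 3: The lower bound on $\Gamma$.} Insert these estimates in \eqref{eq:array}, using $\alpha\ge0$ and $|\operatorname{tr}(f^q_BR^q_B)|\le\|f^q_B\|\,\|R^q_B\|_*$. By Theorem \ref{thm:expansion} and \eqref{eq:lower}, there is a constant $C_2$ such that, for large $n$,
\[
\Gamma\ge\big(\kappa\ell-C_2\ell^{3/4}\big)\frac{\cD}{m}\ge\frac{\kappa\ell}{2m}\,\cD.
\]

\emph{Step 4: The entries of $Z$.} By Lemma \ref{lem:frame}, two vertices $u,v$ of the same community in $\cN_{s_1}(B)$ satisfy $\|z_u-z_v\|\lesssim\sqrt{m\tau_B}\lesssim\sqrt{\cD}$. If $B$ and $B'$ touch, then $\cN_{s_1}(B)$ and $\cN_{s_1}(B')$ both contain the full block $\overline B$. They therefore share vertices of every community. Chaining along $O(n)$ blocks gives $\|z_u-z_v\|\lesssim n\sqrt{\cD}$ whenever $\xs(u)=\xs(v)$.

Take the frame of any one block. If $\xs(u)=i$ and $\xs(v)=j$, then $|Z_{uv}-Z_{t_it_j}|\lesssim n\sqrt{\cD}$. Finally, $Z_{t_it_i}=1$, and for $i\ne j$ we have $0\le Z_{t_it_j}\le\min\{1,\Delta\}\lesssim\sqrt{\cD}$.
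\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The ground truth is feasible, so an optimal solution has $\Gamma\le0$. Theorem \ref{thm:growth} then forces $\Gamma=\cD=0$ and $Z=Z^\star$. This proves (a) and (b).

The point found by Algorithm \ref{alg} has $\Gamma\le n^{-5}$. Hence $\cD\lesssim n^{-4}$ and $\max_{u,v}|Z_{uv}-Z^\star_{uv}|\lesssim1/n$. So Step 2 of the algorithm finds the true partition.

The candidates in Step 3 are the labelings $\omega\circ\xs$, where $\omega$ is a permutation of $[k]$. Each defines a feasible point. By Theorem \ref{thm:growth}, a candidate has the largest likelihood exactly when its discrepancy is zero. A full block contains visible pairs of every type, so this happens exactly when $p_{\omega(i)\omega(j)}=p_{ij}$ for all $i,j$.

Moreover, $|V|^{-1}\sum_u\log\pi_{\omega(\xs(u))}$ converges in probability to $\sum_i\pi_i\log\pi_{\omega(i)}$. By Gibbs' inequality, this limit is largest exactly when $\omega$ preserves $\pi$. Thus the returned permutation is permissible with high probability.
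\end{proof}

\section{Robustness Under Monotone Adversaries}\label{app:monotone}
\begin{proof}[Proof of Theorem \ref{thm:monotone}]
In the symmetric GSBM, $W_{ij}=\{i,j\}$. The function minimized in the definition of $D_+(i,j)$ is convex and symmetric about $t=1/2$. Hence $mD_+(i,j)=I\log n$. For $d=1$ we also have $m\,\pi(W_{ij})=2(2\lambda/k)\log n$. Part 1 now follows from the impossibility theorem of \cite{GGNW}, stated after Theorem \ref{thm:main}, and from Proposition \ref{prop:d1}.

Under the conditions of part 2, Theorem \ref{thm:growth} applies to \eqref{sdp2} on the uncorrupted graph. We finish with the argument of Feige and Kilian \cite{FK}. The program ignores pairs outside $E$. For $uv\in E$, the coefficient of $Z_{uv}$ is larger for an edge than for a non-edge by
\[
\log\frac{a(1-b)}{b(1-a)}>0.
\]
Adding an edge within a community increases $\Gamma$ by this number times $1-Z_{uv}\ge0$. Deleting an edge between communities increases $\Gamma$ by this number times $Z_{uv}\ge0$. Neither change affects the feasible set or $\cD$. So both conclusions of Theorem \ref{thm:growth} survive every set of monotone changes, and the proof of Theorem \ref{thm:main} applies to the corrupted graph.
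\end{proof}

\end{document}
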